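# Tight Bounds in Conditional Constraint Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz (1999) proved that globally complete probabilistic deduction in conditional constraint trees takes linear time for point probabilities. For interval probabilities, he obtained greatest lower bounds in linear time and least upper bounds in polynomial time. We give a short, self-contained proof of this result for the same trees and queries. The two linear-time statements follow from closed formulas in path lengths of the tree. The polynomial-time statement follows from one linear program of linear size. All three rest on union bounds and on one greedy construction of a measure.

## 1. Introduction

Uncertain knowledge often consists of a few conditional probabilities, with no information about independence. Such knowledge confines other conditional probabilities to intervals, and probabilistic deduction is the task of finding these intervals.

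For example, suppose that 90% of the patients with a certain infection have a fever, and that 75% of the patients with a fever have the infection. Suppose the same figures hold for a cough. Finally, 60% of the infected patients test positive, and 75% of those who test positive are infected. How likely is a positive test for a patient with both symptoms? The tightest entailed bounds are $4/11$ and $4/5$.

The global approach to such questions solves a linear program with one variable per possible world (Hailperin, 1965; Nilsson, 1986). This program is exponentially large, but it can be compressed under structural restrictions (Andersen & Pretolani, 2001). In particular, Padmanabhan and Natarajan (2021) give polynomial-size programs for the probability that at least $k$ events occur, when bivariate marginals are prescribed along a tree.

The local approach applies inference rules. Tight rules for a chain of three events are due to Dubois, Prade, and Toucas (1990) and, for interval probabilities, to Thöne, Güntzer, and Kießling (1992). Thöne (1994) computes certain greatest lower bounds on trees in linear time.

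The closest earlier work is that of Lukasiewicz (1999), whose Theorems 4.12 and 4.14 are the result that we reprove. His proof defines five recursive bound functions and establishes their tightness by inductions that carry several extremal models at once. It then linearizes a nonlinear program, controls the growth of nested minima, and reduces general queries to two special classes. We know of no other proof of the full result.

Our proof avoids these steps. We choose by hand only the part of an extremal model that lies in $EF$ or in $E\overline F$, where $E$ is the premise and $F$ the conclusion of the query. A single greedy lemma then supplies the rest. For lower bounds, intervals are handled by rooting the tree at the node where a given model is largest relative to a fixed reference model.

Several ingredients are borrowed. Rescaling models, pruning the tree, and splitting it at one node all appear in Lukasiewicz's paper. The bound $\mu(S)\ge h_S$ below is the tree inequality of Hunter (1976) and Worsley (1982), applied to complements. Lemma 3.2 a) is a case of the classical extension theorem for marginals on a tree (Vorob'ev, 1962). Fixing the mass of the premise at one is the normalization of Charnes and Cooper (1962). We prove all of these in the form needed. The only result used without proof is that rational linear programs are solvable in polynomial time (see Schrijver, 1986).

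Section 2 states the problem, and Section 3 provides the two lemmas. Section 4 derives the tight answers and their complexity. Section 5 relates them to earlier formulas, and Section 6 concludes.

## 2. Formulating the Problem

### 2.1 Conditional Constraint Trees

Let $T$ be an undirected tree with $n\ge2$ nodes, called *basic events*. A *world* assigns a truth value to each node. We identify a nonempty set of nodes, or a subtree, with the conjunction of its nodes. Juxtaposition denotes conjunction, a bar denotes negation, and $t^+=\max(t,0)$.

A *conditional constraint tree* specifies numbers $0<a_{uv}\le b_{uv}\le1$ for each ordered pair $(u,v)$ of adjacent nodes. It is *exact* iff $a_{uv}=b_{uv}$ for all these pairs. A *model* is a measure $\mu$ on the worlds such that, for all these pairs,

$$a_{uv}\,\mu(u)\le\mu(uv)\le b_{uv}\,\mu(u).$$

We admit all finite nonnegative measures. This changes nothing, since the constraints and conditional probabilities are invariant under scaling.

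### 2.2 Queries

A *query* $\exists(F|E)[x_1,x_2]$ is given by disjoint nonempty sets of nodes $E$ and $F$ such that some node lies on all paths from $E$ to $F$. Its *tight lower answer* and *tight upper answer* are the infimum and the supremum of

$$\frac{\mu(EF)}{\mu(E)}=\frac{\mu(EF)}{\mu(EF)+\mu(E\overline F)}$$

over all models with $\mu(E)>0$.

As in the original theorem, linear time means $O(n)$ arithmetic and other elementary operations. For linear programming, the input numbers are rational.

## 3. Satisfiability of Tables

In this section, we describe a measure by the few numbers that the constraints mention, and we show how to recover a measure from them.

A *table* consists of a mass $m_v$ for each node and an overlap $c_{uv}=c_{vu}\ge0$ for each edge, such that all *losses* $\ell_{uv}=m_u-c_{uv}$ are nonnegative. The table of a measure $\mu$ is given by

$$m_v=\mu(v),\qquad c_{uv}=\mu(uv),\qquad \ell_{uv}=\mu(u\overline v).$$

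Whether $\mu$ is a model depends only on its table. We write $m_v(\sigma)$, and so on, to name the table. We write $\sigma\le\tau$ iff every overlap and every loss of $\sigma$ is at most the corresponding one of $\tau$. In that case $\tau-\sigma$ is a table.

Let $d(u,v)$ be the sum of the losses along the path from $u$ to $v$, taken in this direction, and let $d(X,v)=\min_{u\in X}d(u,v)$. The *hull* of a set of nodes is the smallest subtree containing it. For a subtree $S$ with its edges directed away from a root $r\in S$, let

$$h_S=m_r-\sum_{u\to v\text{ in }S}\ell_{uv}.$$

This is a linear function of the table. It does not depend on $r$, because $m_u-\ell_{uv}=m_v-\ell_{vu}$ lets us move the root across any edge.

**Lemma 3.1**

*a) Every measure $\mu$ satisfies, in terms of its own table,*

$$\mu(X\overline v)\le d(X,v),\qquad \mu(r\overline S)\le\sum_{u\to v\text{ in }S}\ell_{uv},\qquad \mu(S)\ge h_S.$$

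*b) If $h_S(\sigma)\le h_S(\tau)$ and every loss of $\sigma$ on $S$ is at most that of $\tau$, then $\sigma\le\tau$ on $S$.*

**Proof.** a) A path from a true node to a false node contains a step from a true node to a false neighbor. The union bound thus gives the first two inequalities. The third restates the second.

b) Rooting $S$ at $u$ expresses $c_{uv}$ as $h_S$ plus a sum of losses. □

The next lemma constructs all the models that we need.

**Lemma 3.2** *Let $\tau$ be a table.*

*a) If $m_u+m_v-c_{uv}\le z$ for all edges, then $\tau$ is the table of a measure of total mass $z$.*

*b) Let $X$ be a nonempty set of nodes with hull $S$, and let $\nu$ be a measure with table $\sigma\le\tau$. Then some measure $\mu\ge\nu$ has table $\tau$ and satisfies $\mu(X)=\nu(X)+h_S(\tau-\sigma)^+$.*

**Proof.** We represent each node $v$ by a finite union of bounded intervals $A_v\subseteq\mathbb R$. Each point determines a world, in which $v$ is true iff the point lies in $A_v$. Length on an interval containing all $A_v$ then induces a measure on the worlds.

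Choose a root $r$, let $A_r=[0,m_r)$, and proceed away from $r$. For an edge $u\to v$, obtain $A_v$ from $A_u$ by deleting a part of length $\ell_{uv}$ and adding a set of length $\ell_{vu}$ from outside $A_u$. Every such choice yields the table $\tau$.

a) Since $m_u+\ell_{vu}\le z$, all sets can be chosen inside $[0,z)$.

b) We may assume $\nu=0$, since otherwise we treat $\tau-\sigma$ and add $\nu$. Take $r\in S$ and process the edges of $S$ first. Always add points that have not been used before, and delete as much as possible from the intersection $K$ of the sets chosen so far. An edge $u\to v$ changes the length $|K|$ to $(|K|-\ell_{uv})^+$. Hence $\mu(S)=h_S^+$.

Each point enters at most once and is afterwards only passed from parent to child. So the nodes true at a point form a connected set, and if they include $X$, they include $S$. Thus $\mu(X)=\mu(S)$. □

We now define the *reference table* $\tau^*$. Give one node any positive mass and, moving away from it, set $c_{uv}=a_{uv}m_u$ and $m_v=c_{uv}/a_{vu}$. Then

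$$c_{uv}=a_{uv}m_u>0$$

holds in both directions of every edge, so $\tau^*$ satisfies the constraints. In an exact tree, the table of every model is a multiple of $\tau^*$.

Let $\omega$ be the unit mass on the world in which all nodes are true. Its overlaps are $1$ and its losses are $0$. So for small $\varepsilon>0$, Lemma 3.2 b) extends $\varepsilon\omega$ to a model with table $\tau^*$. In particular, models with $\mu(EF)>0$ exist.

## 4. Probabilistic Deduction

In this section, we compute the tight answers to a query $\exists(F|E)[x_1,x_2]$. From here on, $m,c,\ell,d,h_S$ refer to $\tau^*$ unless another table is named.

### 4.1 Decomposing the Tree

A leaf $v\notin E\cup F$ with neighbor $u$ can be deleted without changing the answers. Indeed, every model restricts to the smaller tree. Conversely, a model of the smaller tree extends as follows. Make $v$ true on a fraction $a_{uv}$ of the mass of $u$, and add mass $a_{uv}\mu(u)(1/a_{vu}-1)$ on the world in which only $v$ is true. This preserves $\mu(E)$ and $\mu(EF)$. So we assume that $T$ is the hull of $E\cup F$.

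Let $S$ be the hull of $E$. The hulls of $E$ and $F$ share no edge, since such an edge would have a path from $E$ to $F$ on each of its two sides, and these paths would be disjoint. Hence there is a node $g$ with

$$T=S\cup R,\qquad S\cap R=\{g\},\qquad\text{where $R$ is the hull of $F\cup\{g\}$}.$$

We direct all edges away from $g$. Below each edge of $R$ lies a node of $F$ and no node of $S$.

In the example of Section 1, $g$ is the infection, $E$ contains the two symptoms, and $F$ contains the test. Take $m_g=10$. The loss from $g$ to either symptom is $1$, and the loss back is $3$. The loss from $g$ to the test is $4$, and the loss back is $2$.

### 4.2 Greatest Lower Bounds

The event $E\overline F$ can occur only if $E$ holds without $g$, or $g$ holds without $F$. Accordingly, we define

$$\lambda=\sum_{u\to v\text{ in }R}\ell_{uv},\qquad D=d(E,g)+\lambda,\qquad
L=\begin{cases}1&\text{if }D=0,\\[4pt] \dfrac{h_T^+}{h_T^++D}&\text{if }D>0.\end{cases}$$

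The following theorem says that $L$ is the tight lower answer, for exact and general trees alike.

**Theorem 4.1**

*a) Every model $\mu$ with $\mu(E)>0$ satisfies $\mu(EF)/\mu(E)\ge L$.*

*b) Some such model attains equality.*

**Proof.** See Appendix A. □

In the example, $h_T=4$ and $D=3+4$, so $L=4/11$.

### 4.3 Least Upper Bounds in Exact Trees

For a nonempty set of nodes $X$, let $M(X)$ be the least of the numbers

$$m_v+d(X,v)\quad(v\text{ a node}),\qquad c_{uv}+d(X,u)+d(X,v)\quad(uv\text{ an edge}).$$

The event $X$ is covered by $v$ and $X\overline v$, and also by $uv$, $X\overline u$, and $X\overline v$. By Lemma 3.1 a), every measure with table $\tau^*$ therefore satisfies $\mu(X)\le M(X)$. We define

$$s=M(F\cup\{g\}),\qquad q=\min\bigl(d(E,g),\,d(F,g),\,M(F)-s\bigr),\qquad
U=\begin{cases}1&\text{if }h_S\le s,\\[4pt] \dfrac{s+q}{h_S+q}&\text{if }h_S>s.\end{cases}$$

Here $s>0$ because all overlaps are positive, and $q\ge0$ because enlarging $X$ cannot increase $M(X)$. For exact trees, $U$ is the tight upper answer.

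**Theorem 4.2** *Let the tree be exact.*

*a) Every model $\mu$ with $\mu(E)>0$ satisfies $\mu(EF)/\mu(E)\le U$.*

*b) Some such model attains equality.*

**Proof.** See Appendix B. □

In the example, $h_S=8$, $s=6$, $M(F)=8$, and $q=2$, so $U=4/5$.

### 4.4 Least Upper Bounds in General Trees

With intervals, we treat the table as unknown and split it into a part $\sigma$ inside $EF$ and a remainder $\rho$. Let $Z$ be the maximum of $z$ over all numbers $z$ and tables $\sigma,\rho$ such that

$$\begin{aligned}
&a_{uv}\,m_u(\sigma+\rho)\le c_{uv}(\sigma+\rho)\le b_{uv}\,m_u(\sigma+\rho)&&\text{for all adjacent }u,v,\\
&m_u(\sigma)+m_v(\sigma)-c_{uv}(\sigma)\le z&&\text{for all edges }uv,\\
&m_v(\sigma)=z&&\text{for all }v\in E\cup F,\\
&z\le1,\qquad z+h_S(\rho)\le1.
\end{aligned}$$

This is a feasible and bounded linear program with $4n-1$ variables and $O(n)$ constraints.

**Theorem 4.3**

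*a) Every model $\mu$ with $\mu(E)>0$ satisfies $\mu(EF)/\mu(E)\le Z$.*

*b) Some such model attains equality.*

**Proof.** a) Scale $\mu$ so that $\mu(E)=1$, and let $z=\mu(EF)$. Let $\sigma$ and $\rho$ be the tables of the restrictions of $\mu$ to $EF$ and to its complement. Lemma 3.1 a), applied to the second restriction, gives $h_S(\rho)\le\mu(E\overline F)=1-z$. The other constraints are immediate, so $z\le Z$.

b) Take an optimal solution. We have $Z>0$ by a), since some model has $\mu(EF)>0$. By Lemma 3.2 a), $\sigma$ is the table of a measure $\nu$ of total mass $Z$. Every node of $E\cup F$ has mass $Z$, so $\nu(EF)=Z$. Lemma 3.2 b) with $X=E$ gives a model $\mu\ge\nu$ with table $\sigma+\rho$ and $\mu(E)=Z+h_S(\rho)^+\le1$. Hence $\mu(EF)/\mu(E)\ge Z$. □

### 4.5 Computational Complexity

We can now prove Theorems 4.12 and 4.14 of Lukasiewicz (1999).

**Theorem 4.4** *Consider any query to a conditional constraint tree with $n$ nodes.*

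*a) The tight lower answer is computable in time $O(n)$.*

*b) If the tree is exact, the tight upper answer is computable in time $O(n)$.*

*c) In general, the tight upper answer is computable in polynomial time.*

**Proof.** Deleting leaves finds the hulls of $E\cup F$ and of $E$, and thus $R$ and $g$, in linear time. One traversal each computes $\tau^*$, $h_S$, $h_T$, and $\lambda$.

For a given $X$, all distances $d(X,v)$ take two sweeps. Start with the value $0$ on $X$ and $\infty$ elsewhere. Relax the edges towards $g$ from the leaves up, and then the edges away from $g$ from the top down. This suffices because every path first moves towards $g$ and then away from it.

We need only $X=E$, $X=F$, and $X=F\cup\{g\}$, and each $M(X)$ is a minimum of $2n-1$ numbers. So a) and b) follow from Theorems 4.1 and 4.2. Part c) follows from Theorem 4.3 by linear programming. □

## 5. Comparison with the Recursive Approach

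The linear-time computations remain local, since each step of a sweep passes numbers between neighbors. They replace the recursive functions of Lukasiewicz (1999), which we neither use nor rederive.

If $E=\{g\}$ and the tree is exact, our bounds are $h_T^+/m_g$ and $s/m_g$. These are closed forms of his quantities $\alpha_1$ and $\alpha_2$. If $F=\{g\}$ and $h_S>0$, our lower bound is $h_S/(h_S+d(E,g))$, a closed form of his $\delta_1$. For an exact chain $A,B,C$ with premise $A$ and conclusion $C$, we obtain the bounds of Dubois, Prade, and Toucas (1990) in the form

$$\frac{(c_{AB}-\ell_{BC})^+}{m_A}\qquad\text{and}\qquad\frac{\min(m_A,\;m_C,\;c_{AB}+\ell_{CB},\;c_{BC}+\ell_{AB})}{m_A}.$$

For general trees, the original linear program has up to $2n+n^2+n^4$ inequalities by its stated estimate, whereas ours has $O(n)$. Theorem 4.3 also makes no use of $g$. It therefore holds even when the paths from $E$ to $F$ have no node in common.

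## 6. Summary and Conclusions

We reproved the tractability of globally complete deduction in conditional constraint trees, for all queries and with the original time bounds. Soundness came from union bounds along the tree. Completeness came from specifying one part of a model and letting Lemma 3.2 supply the remainder. The argument also yields closed formulas for the linear-time cases and a linear program of linear size for the remaining case.

## Appendix A. Proof for Section 4.2

**Proof of Theorem 4.1.** a) Let $\kappa=\max_v\mu(v)/m_v>0$, and let $r$ attain this maximum. For all adjacent $u,v$,

$$\mu(u\overline v)\le(1-a_{uv})\,\mu(u)\le\kappa\,(1-a_{uv})\,m_u=\kappa\,\ell_{uv}.$$

Since $\mu(r)=\kappa m_r$, Lemma 3.1 a) for $T$ rooted at $r$ gives $\mu(EF)\ge\mu(T)\ge\kappa h_T$. The same lemma gives

$$\mu(E\overline F)\le\mu(E\overline g)+\mu(g\overline R)\le\kappa\,d(E,g)+\kappa\lambda=\kappa D.$$

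Hence $\mu(EF)/\mu(E)\ge L$.

b) If $D=0$, then by a) any model with $\mu(E)>0$ will do. Let $D>0$. We define a measure $\nu$ of total mass $D$ as the sum of two parts.

1. For each edge $u\to v$ of $R$, put mass $\ell_{uv}$ on the world in which exactly $v$ and its descendants are false.
2. On the interval $[0,d(E,g))$, make each $v\in S$ true exactly at the points below $d(v,g)$, and make all nodes of $R$ false. These rules agree at $g$.

In both parts, $E$ is true and $F$ is false. Let $\sigma$ be the table of $\nu$. Its losses along an edge $u\to v$ are as follows.

- In $R$, we have $\ell_{uv}(\sigma)=\ell_{uv}$ and $\ell_{vu}(\sigma)=0$.
- In $S$, we have $\ell_{uv}(\sigma)=0$ and $\ell_{vu}(\sigma)\le d(v,g)-d(u,g)=\ell_{vu}$.

Since $\nu(g)=\lambda$, rooting at $g$ gives $h_T(\sigma)=0$.

If $h_T\ge0$, then $\sigma\le\tau^*$ by Lemma 3.1 b), and we put $\varepsilon=1$. If $h_T<0$, we choose $\varepsilon\in(0,1]$ with $\varepsilon\sigma\le\tau^*$, which is possible because all overlaps of $\tau^*$ are positive.

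Apply Lemma 3.2 b) to $\varepsilon\nu$ with $X=E\cup F$, whose hull is $T$. It gives a model with $\mu(EF)=h_T^+$ and $\mu(E\overline F)\ge\varepsilon D>0$. In both cases,

$$\frac{\mu(EF)}{\mu(E)}\le\frac{h_T^+}{h_T^++\varepsilon D}=L.\qquad\square$$

## Appendix B. Proof for Section 4.3

**Proof of Theorem 4.2.** a) We may assume $h_S>s$, and we scale $\mu$ so that its table is $\tau^*$. Then $\mu(Fg)\le s$ and $\mu(F)\le M(F)$. By Lemma 3.1 a), $\mu(EF\overline g)$ is at most both $d(E,g)$ and $d(F,g)$. Hence $\mu(EF)\le s+q$. Moreover,

$$\mu(E\overline F)\ge\mu(Eg)-\mu(Fg)\ge\mu(S)-s\ge h_S-s.$$

So $\mu(EF)/\mu(E)\le(s+q)/(h_S+q)$.

b) If $h_S\le0$, apply Lemma 3.2 b) to $\varepsilon\omega$ with $X=E$ and small $\varepsilon>0$. The resulting model has $\mu(E)=\varepsilon=\mu(EF)$, as required.

Now let $h_S>0$. Put $p=\min(s,h_S)>0$ and $z=p+q$. It suffices to find a table $\sigma\le\tau^*$, with node masses $y_v$, such that $h_S(\sigma)=p$ and

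$$y_v=z\quad(v\in E\cup F),\qquad y_u+y_v-c_{uv}(\sigma)\le z\quad(uv\text{ an edge}).\tag{1}$$

Indeed, Lemma 3.2 a) then realizes $\sigma$ by a measure of mass $z$ concentrated on $EF$. Lemma 3.2 b) with $X=E$ extends it to a model with $\mu(EF)\ge p+q$ and $\mu(E)=z+h_S-p=h_S+q$. The ratio of these numbers is at least $U$.

*The table on $S$.* Let

$$y_v=p+\min(q,d(v,g)),\qquad c_{uv}(\sigma)=y_u\quad\text{for }u\to v.$$

Then $\ell_{uv}(\sigma)=0$ and $\ell_{vu}(\sigma)=y_v-y_u\in[0,\ell_{vu}]$. Thus $h_S(\sigma)=y_g=p\le h_S$, and Lemma 3.1 b) gives $\sigma\le\tau^*$ on $S$. Condition (1) holds for $E$ and the edges of $S$, since $q\le d(E,g)$ and all $y_v\le z$.

*The table on $R$.* Let

$$x_v=\min\bigl(d(F,v),\,q+d(g,v)\bigr),\qquad y_v=(z-x_v)^+,\qquad c_{uv}(\sigma)=\min(c_{uv},y_u,y_v).$$

Since $q\le d(F,g)$, we have $x_g=q$, so $y_g=p$ agrees with the value on $S$. Also $y_v=z$ on $F$. For adjacent $u,v$ in $R$, in either order, we claim that

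$$x_v\le x_u+\ell_{uv},\qquad z\le m_u+x_u,\qquad z\le c_{uv}+x_u+x_v.\tag{2}$$

The first inequality is the triangle inequality. For each of the other two, consider the terms $x_w$ on its right side.

- If all of them equal $d(F,w)$, the right side is at least $M(F)\ge s+q\ge z$.
- Otherwise, one of them is at least $q+d(F\cup\{g\},w)$, and each is at least $d(F\cup\{g\},w)$. The right side is then at least $s+q\ge z$.

From (2) we obtain

$$y_u-y_v\le\ell_{uv},\qquad y_u\le m_u,\qquad y_u+y_v-c_{uv}\le z,$$

where the last inequality is trivial if $y_u$ or $y_v$ is zero. Consequently,

$$\ell_{uv}(\sigma)=\max(y_u-c_{uv},\,0,\,y_u-y_v)\in[0,\ell_{uv}],$$

$$y_u+y_v-c_{uv}(\sigma)=\max(y_u+y_v-c_{uv},\,y_v,\,y_u)\le z.$$

Together with $0\le c_{uv}(\sigma)\le c_{uv}$, this shows that $\sigma\le\tau^*$ and (1) hold on $R$ as well. □

## References

Andersen, K. A., & Pretolani, D. (2001). Easy cases of probabilistic satisfiability. *Annals of Mathematics and Artificial Intelligence, 33*, 69–91.

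Charnes, A., & Cooper, W. W. (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly, 9*, 181–186.

Dubois, D., Prade, H., & Toucas, J.-M. (1990). Inference with imprecise numerical quantifiers. In *Intelligent Systems: State of the Art and Future Directions*, pp. 52–72. Ellis Horwood.

Hailperin, T. (1965). Best possible inequalities for the probability of a logical function of events. *American Mathematical Monthly, 72*, 343–359.

Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability, 13*, 597–603.

Lukasiewicz, T. (1999). Probabilistic deduction with conditional constraints over basic events. *Journal of Artificial Intelligence Research, 10*, 199–241. arXiv:1105.5461.

Nilsson, N. J. (1986). Probabilistic logic. *Artificial Intelligence, 28*, 71–87.

Padmanabhan, D., & Natarajan, K. (2021). Tree bounds for sums of Bernoulli random variables: A linear optimization approach. *INFORMS Journal on Optimization, 3*. arXiv:1910.06321.

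Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Thöne, H. (1994). *Precise Conclusion under Uncertainty and Incompleteness in Deductive Database Systems*. Ph.D. thesis, Universität Tübingen.

Thöne, H., Güntzer, U., & Kießling, W. (1992). Towards precision of probabilistic bounds propagation. In *Proceedings of the 8th Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.5434.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications, 7*, 147–163.

Worsley, K. J. (1982). An improved Bonferroni inequality and applications. *Biometrika, 69*, 297–302.
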